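# The Cost of Hidden Strategies: Worst-Case Regret of Virtual Double Oracle against Opponents with Few Pure Strategies

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Virtual Double Oracle (VDO) plays exponential weights over the best responses found so far, giving each newcomer the weight its full history would have earned. Existing guarantees depend on the final population size, which can be as large as the horizon $T$.

We determine what VDO guarantees independently of its population, when the opponent has $m$ pure strategies and a best response to the opponent's overall average is computed every round. For every fixed $m\ge2$, the worst-case regret at the best constant learning rate is

$$T^{\,1-1/(2^{m-1}+1)}$$

up to logarithmic factors. The lower bound has an absolute constant, so about $\log_2\log_2T$ opponent strategies already force linear regret.

We then allow arbitrary weights on the same population. A projected gradient rule has regret $O(mT^{1-1/m})$, and this is optimal for $m=2$ and $m=3$. For large $m$, no rule has an exponent below $1-O(\ln m/\sqrt m)$. All our lower bounds concern an arbitrary opponent, in games that may depend on $T$. They are not self-play lower bounds.

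## KEYWORDS

double oracle, regret lower bounds, multiplicative weights, best-response oracles, convex geometry

## 1 INTRODUCTION

Double Oracle methods are designed for games with many pure strategies and equilibria of small support. The simplest such games have many rows and only $m$ columns, so that some equilibrium uses at most $m$ rows.

Online Double Oracle (ODO) [6] has regret $O(\sqrt{Tk\ln k})$, where $k$ is the number of strategies it discovers. Wang, Aristi Reina and Papadaki [14] proposed **Virtual Double Oracle (VDO)**, which treats undiscovered strategies as hidden participants in one run of multiplicative weights. They argued that this gives regret $\sqrt{2T\ln k}$. A later version [15] replaces that claim with a bound that charges for each insertion and gives $O(\sqrt{kT})$ when the charges are bounded.

Neither version gives a rate independent of the population. This matters because small support does not make $k$ small: even with two columns, every round can produce a new best response. We therefore ask how small the regret can be made in terms of $m$ and $T$ alone.

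Our contributions are as follows. The first three assume that the oracle responds to the opponent's overall average, as in [15].

- *The exponent of VDO.* With an oracle call every round and constant learning rate $\eta\in[1/T,1]$, the worst-case average regret is $\eta+(\eta T)^{-1/2^{m-1}}$, up to logarithms and a factor depending on $m$ (Theorems 5 and 8). A small constant average regret therefore requires a horizon doubly exponential in $m$.
- *A better rule on the same population.* Projected gradient ascent has regret at most $13mT^{1-1/m}$ (Theorem 10). The doubly exponential horizon is thus caused by the virtual weights.
- *Limits on every rule.* Three columns force regret $\Omega(\sqrt{kT})$ for $k$ up to order $T^{1/3}$, whatever the reinitialisation or inner solver (Theorem 11). As $m$ grows, the best exponent tends to one (Theorem 13).
- *Window-local discovery.* With the oracle used in [6, 14], every rule has linear worst-case regret already for $m=2$ (Proposition 14).

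**Table 1: Exponent of $T$ in the worst-case regret, with responses to the overall average.**

| Columns | VDO, best constant $\eta$ | Best rule on the same population |
|---|---|---|
| $2$ | $2/3$ | $1/2$ |
| $3$ | $4/5$ | $2/3$ |
| $m$ | $1-1/(2^{m-1}+1)$ | between $1-O(\ln m/\sqrt m)$ and $1-1/m$ |

Sections 2 and 3 give the setting and earlier work. Section 4 builds the hard game, and Section 5 proves the bounds for VDO. Section 6 treats arbitrary rules. The longer proofs are in the appendices.

## 2 BACKGROUND

### 2.1 Games, Leaders and Regret

Let $A\in[-1,1]^{n\times m}$ be the row player's payoff matrix, with rows $A_s$ and utility $u(s,y)=\langle A_s,y\rangle$. The number $n$ of rows is unrestricted, and $m,T\ge2$. In round $t$ the opponent plays $y^t$ in the simplex $\Delta_m$. Write

$$\bar y^t=\frac1t\sum_{\tau\le t}y^\tau,\qquad U^t(s)=t\,u(s,\bar y^t),\qquad H^t=\max_sU^t(s),$$

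with $U^0=0$. The *leader* $\beta^t$ is a row attaining $H^t$, and $\beta^0$ is the initial row. The *population* is $\Pi^t=\{\beta^0,\dots,\beta^t\}$. All results hold for every tie-breaking rule.

**Definition 1 (Population learner).** *A population learner plays in round $t$ a distribution $\pi^t$ on $\Pi^{t-1}$. Its choice may depend on $A$, $T$, $y^1,\dots,y^{t-1}$ and private randomness. Its regret is*

$$\mathrm{Regret}(T)=H^T-\sum_{t=1}^Tu(\pi^t,y^t).$$

Let $R_m(T)$ be the minimax expected regret of population learners, in the worst case over games with $m$ columns and initial rows. Columns can be duplicated, so a lower bound for $m$ also holds for larger $m$.

The definition covers every reinitialisation and inner solver in the Flexible Double Oracle framework of [14], provided the oracle responds to $\bar y^t$. It also covers less frequent oracle calls, which reveal a subset of $\Pi^t$.

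### 2.2 Virtual Double Oracle

VDO is the population learner with $\pi^t(s)\propto\exp(\eta U^{t-1}(s))$ on $\Pi^{t-1}$. This is the undiscounted algorithm of [15] with an oracle call every round. Let $V_m(T,\eta)$ be its worst-case regret over games with $m$ columns, initial rows and opponent sequences.

Define

$$W^t=\sum_{s\in\Pi^t}e^{\eta U^t(s)},\qquad W^t_-=\sum_{s\in\Pi^{t-1}}e^{\eta U^t(s)},\qquad Z^t=W^te^{-\eta H^t}.$$

Following [15], the *insertion cost* is $\mathcal I=\sum_t\ln(W^t/W^t_-)$. The upper bound below is theirs.

**Lemma 2 (Insertion cost).** *VDO satisfies*

$$\frac{\mathcal I-\ln Z^T}{\eta}\le\mathrm{Regret}(T)\le\frac{\mathcal I}{\eta}+\frac{\eta T}2.$$

*Proof.* By Jensen's inequality and Hoeffding's lemma,

$$0\le\ln(W^t_-/W^{t-1})-\eta u(\pi^t,y^t)\le\eta^2/2.$$

Sum over $t$, using $W^0=1$, $\ln W^T=\eta H^T+\ln Z^T$ and $Z^T\ge1$. □

### 2.3 Low-Rank Games

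Games of low rank reduce to games with few columns.

**Lemma 3 (Rank reduction).** *Let $A$ have entries in $[-1,1]$ and rank $r\ge1$. There is a matrix $A'$ with $r+1$ columns and entries in $[-1,1]$ such that, for every mixed strategy $y$, some $y'\in\Delta_{r+1}$ satisfies $A'y'=Ay/(3r)$.*

*Proof.* Choose columns $v_1,\dots,v_r$ spanning the largest $r$-dimensional volume. By Cramer's rule, $Ay=\sum_ic_iv_i$ with $|c_i|\le1$. Take the columns $v'_0=-\sum_iv_i/(3r)$ and $v'_i=v'_0+2v_i/3$. Put weight $(1+c_i)/(2r)$ on $v'_i$ and the rest on $v'_0$. □

## 3 RELATED WORK

*Few leading experts.* Gofer, Cesa-Bianchi, Gentile and Mansour [9] showed that regret of order $\sqrt{kT}$ is the right answer when $k$ experts ever lead and the losses are otherwise unrestricted. This is the closest earlier result. Theorem 11 obtains that lower bound inside one matrix with three columns. Our other bounds replace $k$ by the number of columns.

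*Oracle lower bounds.* Hazan and Koren [10] bound the computation needed for learning with an optimisation oracle. Sinha [13] proves a $T^{3/4}$ bound for linear-oracle learners, in dimension growing with $T$. Our dimension can stay fixed, but the query is prescribed. That restriction is essential, since perturbed queries give regret $O(\sqrt T)$ in every fixed dimension [11].

*Self-play.* Zhang and Sandholm [16] give exponential lower bounds for Double Oracle. Abernethy, Lazarsfeld and Wibisono [1] show that fictitious play can have arbitrarily slow polynomial rates. Neither paper treats virtual weights.

*Techniques.* Approximating a convex function on a whole domain is classical [4, 7]. Lemma 7 treats approximation along a curve and uses the entropic barrier [5]. Theorem 10 combines Zinkevich's tracking argument [17] with a be-the-leader argument [11]. The matrices in Appendix D relax the threshold patterns used by Assos et al. [3], and their recursion is modelled on self-similar vertical curves in the Heisenberg group [2].

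## 4 THE SQUARING GRID

### 4.1 The Squaring Principle

By Lemma 2, VDO loses order $1/\eta$ whenever a newcomer takes a constant share of the weight. The opponent should therefore produce many leaders, each well ahead of almost all its predecessors.

We index rows by a grid, with one coordinate for each free coordinate of $\bar y^t$. Suppose a sweep through the first $i-1$ coordinates takes $N$ moves. A move in coordinate $i$ is then needed only once every $N$ moves, so it can last about $N$ times as long and shift the average about $N$ times as far. Adjacent rows can have slopes $N$ times closer in that coordinate and still be well separated. Hence coordinate $i$ can hold about $N$ times as many values as the first, and each new column roughly squares the number of leaders.

### 4.2 The Game and the Opponent

From now on, $d=m-1$ and $D=2^{m-1}$. Assume $\eta\le1\le\eta T$, and set

$$b=\lceil(\eta T)^{1/D}\rceil,\qquad L=\lceil512b/\eta\rceil,\qquad k=\lfloor T/(4L)\rfloor+1.$$

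With $N_0=1$, define for $1\le i\le d$

$$B_i=8b^{2^{i-1}},\qquad N_i=B_1\cdots B_i=8^ib^{2^i-1},$$

$$L_i=\frac{LN_{i-1}}{2^{i-1}},\qquad\sigma_i=2^{-i-2},\qquad w_i=\frac{\sigma_iL_i}{T}.$$

*Rows.* Order the grid $\prod_i\{0,\dots,B_i-1\}$ by sweeping back and forth from the origin, with coordinate 1 changing fastest. Each move changes one coordinate by $\pm1$. The $p$-th move changes coordinate $i$ only if $N_{i-1}$ divides $p$. The rows are the first $k$ points, and $\beta^0$ is the origin. There are enough points because $k\le b^{D-1}+1\le N_d$.

*Opponent.* A point $x^t\in\mathbb R^d$ follows these $k-1$ moves. A move in coordinate $i$ takes $L_i$ rounds at constant speed, so the walk lasts at most

$$\sum_i(k-1)L_i/N_{i-1}\le2L(k-1)\le T/2$$

rounds. The point first waits at the origin, so that the walk ends in round $T$. Since $L_ix^t_i\le T$, we have $0\le w_ix^t_i\le\sigma_i$.

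Label the columns $0,\dots,d$. Prescribe the averages $\bar y^t_i=\sigma_i+w_ix^t_i$ for $i\ge1$, with the remaining mass on column $0$. They arise from the plays $y^1=\bar y^1$ and

$$y^t=\bar y^{t-1}+t(\bar y^t-\bar y^{t-1}).$$

These are mixed strategies. Indeed, $t|\bar y^t_i-\bar y^{t-1}_i|\le\sigma_i$ gives $0\le y^t_i\le3\sigma_i$, and $\sum_i3\sigma_i<1$.

*Payoffs.* For a row $a$, let

$$u(a,y)=\sum_{i=1}^d\frac{a_i}{B_i}\Big(y_i-\sigma_i-\frac{w_ia_i}2\Big).\tag{1}$$

This is affine on $\Delta_m$. Every row is visited by the walk, so $w_ia_i\le\sigma_i$ and the values lie in $[-3/8,1]$. Thus (1) defines an admissible matrix.

**Lemma 4 (Regret on the grid).** *In this game, VDO has regret at least $\big((k-1)\ln\frac54-\ln5\big)/\eta$.*

*Proof.* Substituting $\bar y^t$ into (1) gives

$$\eta U^t(a)=\sum_ig_i\big((x^t_i)^2-(a_i-x^t_i)^2\big),\qquad g_i=\frac{\eta tw_i}{2B_i}.$$

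The leader is therefore a grid point nearest to $x^t$, and each row is the unique leader when the walk reaches it. There are $k-1$ insertions, all after round $T/2$. For $t\ge T/2$,

$$g_i\ge\frac{\eta\sigma_iL_i}{4B_i}=\frac{\eta L\,2^i}{512b}\ge2^i.$$

Bound $Z^t$ by the corresponding sum over all of $\mathbb Z^d$, which factorises. At most one coordinate of $x^t$ is fractional, and its factor is at most $\sum_{j\in\mathbb Z}e^{-2(j^2-|j|)}<3.1$. The other factors have product at most $\prod_{i\ge1}(1+3e^{-2^i})<1.6$. Hence $Z^t\le5$ for $t\ge T/2$.

Each newcomer thus holds at least a fifth of $W^t$ and contributes at least $\ln\frac54$ to $\mathcal I$. Apply Lemma 2. □

## 5 THEORETICAL RESULTS

### 5.1 Lower Bound for Every Learning Rate

**Theorem 5 (Lower bound for VDO).** *There is an absolute constant $c>0$ such that, for all $m,T\ge2$ and $\eta>0$,*

$$V_m(T,\eta)\ge cT\min\big\{1,\ \eta+(\eta T)^{-1/D}\big\}.$$

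*Proof.* We use three games.

First take the rows $(1,-1)$ and $(-1,1)$, starting from the former. The opponent plays $(3/4,1/4)$ and then alternates columns $2,1,2,\dots$. After each round the scores are $\pm1/2$, and the leader loses the next round. From round 2 onwards VDO earns at most $-\tanh(\eta/2)$ per round. Its regret is at least $(T-1)\tanh(\eta/2)=\Omega(T\min\{1,\eta\})$. This settles the case $\eta\ge1$.

Next suppose $\eta T\le C_0$, where $C_0$ is a large absolute constant. Take two constant rows with values $0$ and $1/C_0$, starting from the former. VDO always gives the worse row probability at least $1/(1+e)$, so its regret is $\Omega(T)$.

Finally suppose $\eta<1$ and $\eta T>C_0$. In Section 4.2 we have $b\le2(\eta T)^{1/D}$ and $L\le513b/\eta$. Hence

$$\frac T{4L}\ge\frac{(\eta T)^{1-1/D}}{4104}\ge16$$

once $C_0$ is large, because $D\ge2$. Lemma 4 gives regret at least $(k-1)/(10\eta)=\Omega(T(\eta T)^{-1/D})$. Use whichever of this game and the first gives more. □

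Since $\eta+(\eta T)^{-1/D}\ge T^{-1/(D+1)}$, we obtain a bound that no tuning avoids.

**Corollary 6 (Doubly exponential horizon).** *For every $\eta>0$, $V_m(T,\eta)\ge cT^{1-1/(D+1)}$. Guaranteeing average regret $\varepsilon$ thus requires $T\ge(c/\varepsilon)^{2^{m-1}+1}$. If $m\ge1+\log_2\log_2T$, then $V_m(T,\eta)\ge cT/2$.*

These games have at most $T$ rows. With all rows visible, multiplicative weights would have regret $O(\sqrt{T\ln T})$ in them.

### 5.2 A Matching Upper Bound

The next lemma shows that, up to logarithms, no game packs more well-separated leaders along the opponent's path than the grid does.

**Lemma 7 (Covering a curve).** *For each $m$ there is a constant $C_m$ with the following property. Take any game with $m$ columns, any $\Lambda\ge2$, and any curve in $\Delta_m$ of $\ell_1$-length at most 2. The points of the curve can be partitioned into at most $C_m\Lambda^{1-1/D}$ sets, so that a best response to any point of a set is within $C_m(\ln\Lambda)/\Lambda$ of optimal at every point of that set.*

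The proof (Appendix A) smooths the best-response value, classifies points by the shape of the resulting Hessian, and counts each class by integrating Hessian minors.

**Theorem 8 (Upper bound for VDO).** *For $1/T\le\eta\le1$,*

$$V_m(T,\eta)\le\frac{\eta T}2+O_m\big(T(\eta T)^{-1/D}\ln^3T\big).$$

*In particular, $\eta=T^{-1/(D+1)}$ gives regret $O_m(T^{1-1/(D+1)}\ln^3T)$.*

*Proof.* Divide the rounds into blocks $[2^i,2^{i+1})$. Since $\|\bar y^t-\bar y^{t-1}\|_1\le2/t$, the averages in one block lie on a curve of length at most 2.

Take $\Lambda=C'\eta T\ln T$, with $C'$ depending only on $m$ and large enough that $\Lambda\ge2$ and $C_m(\ln\Lambda)/\Lambda\le1/(\eta T)$. Applying Lemma 7 to each block partitions the rounds into $O_m((\eta T)^{1-1/D}\ln^2T)$ groups. For rounds $\tau,t$ in one group, $\eta U^t(\beta^\tau)\ge\eta H^t-1$.

Consider an insertion in round $t$ that follows $j$ insertions in the same group. Those $j$ rows are distinct, so $W^t_-\ge je^{\eta H^t-1}$. The previous leader also gives $W^t_-\ge e^{\eta H^t-2}$. Therefore

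$$\ln(W^t/W^t_-)\le e^{\eta H^t}/W^t_-\le e^2/\max\{j,1\}.$$

Each group contributes $O(\ln T)$ to $\mathcal I$, and Lemma 2 finishes the proof. □

Theorem 8 also yields a self-play rate that does not involve the population.

**Corollary 9 (Self-play in low rank).** *In a zero-sum game of rank $r\ge1$, let both players run VDO with $\eta=T^{-1/(2^r+1)}/(3r)$. Their average strategies have exploitability $O_r(T^{-1/(2^r+1)}\ln^3T)$.*

*Proof.* By Lemma 3, each player's run is a run with learning rate $3r\eta$ in a game with $r+1$ columns, with regret divided by $3r$. Apply Theorem 8. Exploitability is at most the sum of the two average regrets [8]. □

## 6 ARBITRARY REINITIALISATION

We now keep the population and allow any weights.

### 6.1 Projection onto the Population

Let $K^t$ be the convex hull of $\{A_s:s\in\Pi^t\}$. Start from $x^1=A_{\beta^0}$. In round $t$, play a mixture of population rows whose payoff vector is $x^t$. Then take the Euclidean projection

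$$x^{t+1}=\mathrm{Proj}_{K^t}(x^t+\alpha y^t),\qquad\alpha=6mT^{-1/m}.\tag{2}$$

This rule reads only rows that have been discovered.

**Theorem 10 (Projected learner).** *Rule (2) has regret at most $13mT^{1-1/m}$.*

The proof (Appendix B) removes loops from the path of leaders and shows that the remaining path is short enough to track. For $m=\lceil1+\log_2\log_2T\rceil$ the bound is $o(T)$, while the worst-case regret of VDO is linear.

### 6.2 Three Columns

**Theorem 11 (Three-column lower bound).** *For every integer $1\le J\le T^{1/3}/4$, there is a game with $2J+2$ rows and three columns in which every population learner has expected regret at least $\sqrt{JT}/32$ against some opponent sequence.*

In the proof (Appendix C), the opponent extracts regret from a pair of rows by a random walk. It then returns the walk to zero while the row that would profit from the return is still hidden, and repeats.

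**Corollary 12 (Exact orders).** *$R_2(T)=\Theta(\sqrt T)$ and $R_3(T)=\Theta(T^{2/3})$.*

*Proof.* Theorem 10 gives both upper bounds. Uniformly random columns in matching pennies give the standard $\Omega(\sqrt T)$ bound. For $m=3$, take $J=\lfloor T^{1/3}/4\rfloor$ in Theorem 11. □

A regret bound of order $\sqrt{T\ln k}$, as used in the proof of [14, Theorem 17], is therefore impossible for every population learner once $m\ge3$.

### 6.3 Many Columns

**Theorem 13 (The exponent tends to one).** *There are absolute constants $c,C>0$ such that, for $m\ge10$ and $T\ge4$,*

$$R_m(T)\ge c\,m^{-3}\,T^{\,1-C(\ln m)/\sqrt m}.$$

*The bound holds even if the learner is told the opponent's sequence in advance.*

The proof (Appendix D) builds a low-rank game in which, after a waiting period, each new leader beats all earlier leaders in the round just before it becomes available.

### 6.4 Window-Local Discovery

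The algorithms in [6, 14] respond to the average since the last expansion. That oracle admits no sublinear bound in terms of $m$ and $T$.

**Proposition 14 (Window-local oracle).** *With window-local discovery, there is a game with $2T+2$ rows and two columns in which every learner confined to its population has expected regret at least $T/16$ against some opponent sequence.*

*Proof.* Choose distinct $z_1,\dots,z_T\in[1/2,1)$. The rows are $z\in\{0,1,\pm z_1,\dots,\pm z_T\}$, starting from $z=1$. With $q=y_1-y_2$, set $u(z,y)=zq/2-z^2/4$.

The opponent plays $q=\pm z_t$ with independent fair signs. The unique best response to that round is the new row $z=q$, so every window has length one. All available rows have $|z|\ge1/2$ and expected payoff at most $-1/16$, while row $0$ earns zero. □

## 7 CONCLUSION

Against an opponent with $m$ pure strategies, VDO with responses to the overall average and the best constant learning rate has regret exponent exactly $1-1/(2^{m-1}+1)$. Other weights on the same population achieve $1-1/m$. That exponent is optimal for two and three columns, and no choice of weights keeps the exponent away from one as $m$ grows.

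*Open questions.* We have not determined the exponent of $R_m$ for $m\ge4$. For large $m$, its distance from one lies between $1/m$ and $O(\ln m/\sqrt m)$. We also do not know whether the rate in Corollary 9 can be improved by using the fact that both players run VDO.

## A PROOF OF LEMMA 7

A smooth convex function $f$ is *self-concordant* if $|\nabla^3f[\xi,\xi,\xi]|\le2(\nabla^2f[\xi,\xi])^{3/2}$ at every point and for every $\xi$. The property is preserved by affine substitution and by adding a convex quadratic. We use two published facts.

- For a convex body $K\subset\mathbb R^m$, the function $\theta\mapsto\ln\int_Ke^{\langle\theta,x\rangle}dx$ is self-concordant on $\mathbb R^m$ [5].
- Let $f$ be self-concordant on $\mathbb R^d$, and write $\|\xi\|_z^2=\nabla^2f(z)[\xi,\xi]$. If $\|z'-z\|_z\le r<1$, then [12, Theorem 2.1.1]

$$(1-r)^2\nabla^2f(z)\preceq\nabla^2f(z')\preceq(1-r)^{-2}\nabla^2f(z).\tag{3}$$

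In this appendix, $c$ and $C$ are positive constants depending only on $m$.

**Step 1: Smoothing.** For $z\in\mathbb R^d$, put $y(z)=(1-\sum_iz_i,z)$ and $h(z)=\max_s\langle A_s,y(z)\rangle$. In these coordinates the curve $\Gamma$ lies in the Euclidean unit ball and has length at most 2. Define

$$K=\mathrm{conv}\{A_s\}+[-1/\Lambda,1/\Lambda]^m,\qquad\phi(z)=\frac{\|z\|_2^2}2+\ln\int_Ke^{\Lambda\langle x,y(z)\rangle}dx.$$

Then $\phi$ is self-concordant and $\nabla^2\phi\succeq I$. On $[-3,3]^d$,

$$|\phi-\Lambda h|\le C\ln\Lambda,\qquad\|\nabla\phi\|_\infty\le C\Lambda.\tag{4}$$

The upper bound on $\phi$ and the gradient bound follow from $K\subset[-2,2]^m$ and the definition of $K$. For the lower bound on $\phi$, restrict the integral to the cube of side $2/\Lambda$ around a maximising row.

Let $E(z,r)=\{z':\|z'-z\|_z\le r\}$, with the norm defined by $\phi$.

**Step 2: Packing.** Consider any family of centres $z\in\Gamma$ whose ellipsoids $E(z,1/10)$ are disjoint. We show that it has at most $C\Lambda^{1-1/D}$ members.

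Put $b=\Lambda^{1/D}$ and $\rho_j=b^{2^j}/\Lambda$, so that $\rho_0<\dots<\rho_d=1$. Let $a_1\le\dots\le a_d$ be the semi-axes of $E(z,1)$. The *type* of $z$ is the least $j\in\{0,\dots,d-1\}$ with $a_{j+1}\ge\rho_j$, or $d$ if there is none. A centre of type $j$ has $a_i<\rho_{i-1}$ for $i\le j$ and $a_i\ge\rho_j$ for $i>j$. In particular,

$$a_1\cdots a_j\le b^{2^j-1}/\Lambda^j.$$

Let $E'(z)\subseteq E(z,1/10)$ be the coaxial ellipsoid with semi-axes $a_i/10$ for $i\le j$ and $\rho_j/10$ for $i>j$. It lies within distance $\rho_j$ of $z$.

Let $e_j$ be the sum of the principal $j\times j$ minors of $\nabla^2\phi$, with $e_0=1$. This is the $j$-th elementary symmetric function of the eigenvalues, so it is at least the product of the $j$ largest. By (3), $e_j\ge c(a_1\cdots a_j)^{-2}$ on $E'(z)$. Hence

$$\int_{E'(z)}e_j\ge\frac{c\,\rho_j^{d-j}}{a_1\cdots a_j}\ge\frac{c\,\rho_j^{d-j}\Lambda^j}{b^{2^j-1}}.\tag{5}$$

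The $\rho_j$-neighbourhood of $\Gamma$ is covered by at most $3/\rho_j$ axis-parallel cubes of side $4\rho_j$ centred on $\Gamma$. Each such cube $Q$ lies in $[-3,3]^d$ and satisfies

$$\int_Qe_j\le C\rho_j^{d-j}\Lambda^j.\tag{6}$$

To see this, choose a set $S$ of $j$ coordinates and fix the others. The map $z_S\mapsto\nabla_S\phi$ is injective by strict convexity, and its Jacobian is the principal minor indexed by $S$. By (4), its image has volume at most $C\Lambda^j$. Integrate over the other $d-j$ coordinates and sum over $S$.

The sets $E'(z)$ are disjoint. By (5) and (6), the number of centres of type $j$ is at most $Cb^{2^j-1}/\rho_j=C\Lambda/b$. Summing over the $d+1$ types proves the claim.

**Step 3: Covering.** Take a maximal family as in Step 2. For each $z'\in\Gamma$, the ellipsoid $E(z',1/10)$ meets $E(z,1/10)$ for some centre $z$. Applying (3) twice through a common point gives

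$$\|z'-z\|_z\le0.1+0.1/0.81<1/4.$$

Assign $z'$ to such a centre. This defines the partition.

**Step 4: Best responses within a set.** Let $\ell$ be the tangent affine function of $\phi$ at a centre $z$. On $E(z,3/4)$, inequality (3) gives $0\le\phi-\ell\le9/2$. This ellipsoid lies in $[-3,3]^d$, so (4) gives $|\Lambda h-\ell|\le G$ on it, where $G=C\ln\Lambda$.

Let $z',z''\in E(z,1/4)$, and let $s$ be a best response at $z'$. The affine function $f=\Lambda\langle A_s,y(\cdot)\rangle$ is at most $\Lambda h$ everywhere and equals it at $z'$. Since $2z'-z''\in E(z,3/4)$,

$$f(z'')=2f(z')-f(2z'-z'')\ge\ell(z'')-3G\ge\Lambda h(z'')-4G.$$

Divide by $\Lambda$. □

## B PROOF OF THEOREM 10

Regret is at most $2T$, so we may assume $T^{1/m}\ge3$. Put $\varepsilon=3T^{-1/m}$, $t_0=\lceil2/\varepsilon\rceil\le T^{1/m}$ and $Y^t=t\bar y^t$.

**Step 1: Tracking.** Let $v^t\in K^t$ be any sequence, and let $P=\sum_t\|v^{t+1}-v^t\|_\infty$. Projection does not increase the distance to $v^t$, so

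$$2\alpha\langle v^t-x^t,y^t\rangle\le\|x^t-v^t\|_2^2-\|x^{t+1}-v^t\|_2^2+\alpha^2.$$

Squared distances in $[-1,1]^m$ are at most $4m$. Replacing $v^t$ by $v^{t+1}$ changes one by at most $4m\|v^{t+1}-v^t\|_\infty$. Therefore

$$\sum_t\langle v^t-x^t,y^t\rangle\le\frac{2m(1+P)}\alpha+\frac{\alpha T}2.\tag{7}$$

**Step 2: Removing loops.** Let $\gamma:[t_0,T]\to[-1,1]^m$ interpolate the vectors $A_{\beta^t}$ linearly. The previous leader trails the current one by at most 2. So, for real $s$ and $t=\lceil s\rceil$,

$$\gamma(s)\in K^t,\qquad\langle\gamma(s),Y^t\rangle\ge H^t-2.\tag{8}$$

Set $s_0=t_0$. While $s_i<T$, let $s_{i+1}$ be the last time at which $\gamma$ is within $\ell_\infty$-distance $\varepsilon$ of $\gamma(s_i)$. Write $p_i=\gamma(s_i)$ and $t_i=\lceil s_i\rceil$. By continuity, the points $p_i$ with $s_i<T$ are pairwise at least $\varepsilon$ apart. The process therefore ends with $s_J=T$ for some $J$.

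**Step 3: Counting.** No $p_j$ exceeds $p_i$ by more than $\varepsilon$ in every coordinate. Otherwise (8) and $\varepsilon t_i\ge2$ would give $\langle p_j,Y^{t_i}\rangle>H^{t_i}$, although $p_j$ is a mixture of rows.

Cover $[-1,1]^m$ by half-open cubes of side $\varepsilon$, with $q=\lfloor2/\varepsilon\rfloor+1\le T^{1/m}$ cubes along each axis. The points $p_0,\dots,p_{J-1}$ occupy distinct cubes. The cubes form at most $mq^{m-1}$ lines in direction $(1,\dots,1)$. By the previous paragraph, each line holds at most two of the points. Hence $J\le2mT^{1-1/m}$.

**Step 4: The comparator.** Let $v^t=x^1$ for $t\le t_0$, and $v^t=p_i$ for $t_i<t\le t_{i+1}$. By (8),

$$\begin{aligned}\langle p_i,Y^{t_{i+1}}-Y^{t_i}\rangle&\ge\langle p_{i+1},Y^{t_{i+1}}-Y^{t_i}\rangle-\varepsilon(t_{i+1}-t_i)\\&\ge H^{t_{i+1}}-H^{t_i}-2-\varepsilon(t_{i+1}-t_i).\end{aligned}$$

Summing gives

$$H^T-\sum_t\langle v^t,y^t\rangle\le2t_0+2J+\varepsilon T\le(4m+5)T^{1-1/m}.$$

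Also $1+P\le3+\varepsilon J\le8mT^{1-2/m}$, so the right side of (7) is at most $6mT^{1-1/m}$. The two bounds add to at most $13mT^{1-1/m}$. □

## C PROOF OF THEOREM 11

**Step 1: The game.** Put $\ell=\lfloor T/(4J)\rfloor\ge16J^2$ and $T_0=T-2J\ell\ge T/2$. Let $t_j=T_0+2(j-1)\ell$. For $1\le j\le J$, *epoch* $j$ consists of the rounds $t_j<t\le t_{j+1}$. Define

$$\rho_j=1-\frac{T_0}{t_j+1/2}\in(0,\tfrac12],\qquad\kappa_j=\sum_{i=1}^j\frac{\rho_i}{2J},\qquad a_j=\sum_{i=1}^j\frac{1-\rho_i}{2J}.$$

Thus $1/(4J)\le a_j-a_{j-1}\le1/(2J)$.

The rows are pairs $(j,\sigma)$ with *level* $0\le j\le J$ and sign $\sigma=\pm1$. Row $(j,\sigma)$ has entries

$$(-\kappa_j,\ a_j+\sigma/2,\ a_j-\sigma/2).$$

The initial row has level $0$. The opponent plays the first column for $T_0$ rounds, and afterwards plays $\big(0,\frac{1+q^t}2,\frac{1-q^t}2\big)$. Let $Q^t=\sum_{T_0<\tau\le t}q^\tau$.

For $t\le T_0$ the leader has level $0$. For $t\ge T_0$,

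$$U^t(j,\sigma)=-\kappa_jT_0+a_j(t-T_0)+\sigma Q^t/2.$$

For a fixed sign, level $j$ exceeds level $j-1$ by $(t-T_0-\rho_jt)/(2J)$, which changes sign at $t=t_j+1/2$. So after each round of epoch $j$, the leader has level $j$. Its sign is that of $Q^t$ whenever $Q^t\ne0$.

**Step 2: The opponent.** Put $R=\lfloor\sqrt\ell\rfloor\ge4J$. In the first $\ell$ rounds of epoch $j$, play $q^t=-Q^{t_j}/\ell$, which returns $Q$ to zero. In the last $\ell$ rounds, play independent fair signs until $|Q|=R$, and zero afterwards. Since $|Q|\le R$ throughout, the return uses $|q^t|\le R/\ell\le1/(4J)$.

At the end of each epoch, $\mathbb E|Q|\ge R/2$. This is immediate if the walk reaches $\pm R$ with probability at least $1/2$. Otherwise $\mathbb EQ^2$, which equals the expected number of steps taken, is at least $\ell/2\ge R^2/2$. The claim then follows from $|Q|\le R$.

**Step 3: The learner's payoff.** The learner earns zero in the first $T_0$ rounds.

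Consider the first half of epoch $j$ when $Q^{t_j}\ne0$. The only level-$j$ row that can be available has the sign of $Q^{t_j}$, and it earns $a_j-|q^t|/2$. A lower row earns at most $a_{j-1}+|q^t|/2\le a_j-|q^t|/2$. The bound $a_j-|q^t|/2$ also holds when $Q^{t_j}=0$.

In the second half, $q^t$ has conditional mean zero, so the expected payoff per round is at most $a_j$. The learner's expected total is therefore at most

$$2\ell\sum_{j=1}^Ja_j-\frac12\sum_{j=1}^J\mathbb E|Q^{t_j}|.$$

**Step 4: The best row.** The quantity $H^t-|Q^t|/2$ is zero at $T_0$. It grows by $a_j$ in every round of epoch $j$ except the first, where it grows by at least $a_j-1/(2J)$. Hence

$$H^T\ge2\ell\sum_ja_j+\frac{|Q^T|}2-\frac12.$$

The expected regret is at least $JR/4-1/2\ge JR/8\ge\sqrt{JT}/32$. Some realisation of the opponent's signs achieves at least this value. □

## D PROOF OF THEOREM 13

**Definition 15 (Relay).** *Let $0<\mu\le1$. An $(N,\mu)$-relay is a matrix $M$ with entries in $[-1,1]$ and indices in $\{0,\dots,N-1\}$ such that:*

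*(a) $M(x,x)=0$ for all $x$;*

*(b) $M(x,y)\le-\mu$ for $x<y$;*

*(c) $\sum_{y=i}^{x-1}M(x,y)\ge\mu(x-i)$ for $i<x$.*

Every leading principal submatrix of a relay is a relay with the same $\mu$.

**Lemma 16 (From relays to regret).** *If an $(N,\mu)$-relay of rank $r$ exists and $T\ge2N\ge4$, then $R_{r+2}(T)\ge\mu(N-1)/(6r)$. A single opponent sequence achieves this against all learners.*

*Proof.* Put $T_0=T-N+1$ and $\kappa_x=\sum_{y=1}^xM(x,y)+\mu x/2$. Then $\kappa_0=0$ and $0<\kappa_x\le2N$ for $x\ge1$.

Take the $r+1$ columns supplied by Lemma 3, and add a column with entries $-\kappa_x/(3rT_0)$. Start from row $0$. The opponent plays the added column for $T_0$ rounds, during which row $0$ is the unique leader and earns zero. For $t=1,\dots,N-1$, it then plays the mixture with payoffs $M(\cdot,t)/(3r)$.

After step $t$, the score of row $x$, multiplied by $3r$, is $-\kappa_x+\sum_{y=1}^tM(x,y)$. There are three cases.

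- For $x=t$, it equals $-\mu t/2$.
- For $x>t$, it is at most $-\mu x/2$, by (a) and (c).
- For $x<t$, it is at most $-\mu x/2-\mu(t-x)$, by (b).

So row $t$ is the unique leader. At step $t$ only rows $x<t$ are available, and each earns at most $-\mu/(3r)$. The final leader's total is $-\mu(N-1)/(6r)$, which gives the claim. □

**Lemma 17 (Base relay).** *For every integer $\nu\ge1$ there is a $(2^\nu,1/(2\nu^2))$-relay of rank at most $\nu(2\nu+4)$.*

*Proof.* Let $\psi:\mathbb Z\to\mathbb R$ have period $2\nu+4$, with $\psi(0)=0$, $\psi(-1)=-\nu$, and value $1$ on the other residues. Define

$$M(x,y)=\frac1{\nu^2}\sum_{l=0}^{\nu-1}\psi\big(\lfloor x/2^l\rfloor-\lfloor y/2^l\rfloor\big).$$

Each summand has rank at most $2\nu+4$. The entries lie in $[-1,1]$, and (a) holds.

If $x<y$, the most significant differing bit contributes $-\nu$ to the sum, and every other term is at most 1. This gives (b).

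For (c), the partial sums of $\psi(1)-\frac12,\psi(2)-\frac12,\dots$ rise to $\nu+1$, fall to $\frac12$, and return to $0$ at the end of a period. Hence $\psi(1)+\dots+\psi(q)\ge q/2$ for all $q$.

As $y$ decreases from $x-1$, term $l$ is first zero $x\bmod2^l$ times. It then takes the values $\psi(1),\psi(2),\dots$, each $2^l$ times, so all its partial sums are nonnegative. Term $l=0$ alone contributes at least $(x-i)/2$. □

The next lemma lengthens a relay indefinitely while adding only two to its rank.

**Lemma 18 (Self-similar extension).** *If an $(N,\mu)$-relay of rank $r$ exists, then for every $h\ge1$ there is an $(N^h,(\mu/10)^{2h})$-relay of rank at most $r+2$.*

*Proof.* Put $\theta=\mu/10$. Write indices in base $N$ as $x=(x_0,\dots,x_{h-1})$, most significant digit first. Define

$$F(x,y)=\sum_{i,j}\theta^{i+j}M(x_i,y_j)-\sum_{j<i}\theta^{i+j}M(x_i,x_j)-\sum_{i<j}\theta^{i+j}M(y_i,y_j).$$

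The first sum has the form $PMP^\top$. The second depends only on $x$ and the third only on $y$. So $F$ has rank at most $r+2$, and $F(x,x)=0$.

Suppose $x$ and $y$ first differ in digit $e$. All terms with $\min\{i,j\}<e$ cancel or vanish. Since $\theta\le1/10$,

$$|F(x,y)-\theta^{2e}M(x_e,y_e)|\le2\theta^{2e}\big((1-\theta)^{-2}-1\big)\le\frac\mu2\theta^{2e}.\tag{9}$$

Thus $|F|\le2$, and $F(x,y)\le-\frac\mu2\theta^{2h-2}$ for $x<y$.

For (c), group the indices $y$ in an interval ending at $x-1$ by the first digit $e$ in which they differ from $x$. One group consists of equally sized blocks with $y_e=x_e-1,x_e-2,\dots$, of which only the last may be incomplete.

The sum of $M(x_e,y_e)-\mu$ over the group is the block size times a convex combination of two consecutive partial sums of that sequence. Both are nonnegative by (c) for $M$. By (9), the average of $F(x,y)$ over the group is at least $\frac\mu2\theta^{2e}$.

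Hence $F/2$ is a relay with parameter $\frac\mu4\theta^{2h-2}\ge\theta^{2h}$. □

*Proof of Theorem 13.* Let $\nu$ be the largest integer with $2(\nu+1)^2+2\le m$, so that $\nu\ge1$ and $\nu=\Theta(\sqrt m)$. Put $N=\lfloor T/2\rfloor$ and $h=\lceil(\log_2N)/\nu\rceil$.

Apply Lemma 18 to the relay of Lemma 17, and keep the first $N$ indices. This gives an $(N,\mu)$-relay of rank at most $2(\nu+1)^2\le m-2$, with

$$\mu=(20\nu^2)^{-2h}\ge(20\nu^2)^{-2}N^{-\delta},\qquad\delta=\frac{2\log_2(20\nu^2)}\nu=O\Big(\frac{\ln m}{\sqrt m}\Big).$$

Lemma 16 now gives $R_m(T)\ge\mu(N-1)/(6m)\ge c\,m^{-3}T^{1-\delta}$. □
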